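# Fair Coexistence without a Fading Model: Power Back-Off Removes the Exponential Cost of Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—A scheduler for $N$ interfering links chooses among $2^N-1$ concurrent transmission sets, and existing bandit algorithms for max-min fair coexistence explore all of them. We ask whether this can be avoided when only acknowledgments are observed and the channel gains are independent but have unknown, nonparametric laws. The answer depends on whether transmitters may lower their power while learning. If they may, and receivers cancel at most $s$ interferers, then experiments with at most $2s+2$ links stably determine the throughput of every set. Without cancellation, pairs suffice. This gives regret $\tilde O(N^{2s+5/4}T^{3/4})$, and we prove that the exponent $3/4$ is optimal for horizons up to $2^{N/4}$. At fixed power, in contrast, guaranteeing even a $1/\alpha$ fraction of the optimal throughput takes $\exp(\Omega(N/(\alpha\log N)))$ rounds, which nearly matches exhaustive search within groups of links. We also show that independence is needed, and that the exponent of $N$ must grow linearly in $s$.**

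***Index Terms*—Online learning, max-min fairness, interference cancellation, power control, minimax regret.**

## I. Introduction

Wireless links that share an unlicensed band can often transmit together, because their receivers capture the desired signal or remove interference by successive interference cancellation (SIC). Guo, Zhang, Li, and Krunz [1] formulated the fair use of this opportunity as a bandit problem. Each concurrent transmission set (CTS) is an arm, the feedback consists of acknowledgments (ACKs), and the objective is the throughput of the worst link. Their FP-ETC algorithm has regret $O(T^{2/3}(K\log T)^{1/3})$ with $K=2^N-1$ arms.

This guarantee is vacuous until the horizon exceeds $2^N$. Accordingly, [1] considers at most five links and suggests splitting larger networks into orthogonal groups. Yet the rewards of all the arms are generated by only $N^2$ random channel gains. This paper determines when a learner can exploit that fact without a model for the gains.

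### A. Motivation

The following example shows the difficulty and its remedy. A receiver tolerates interference $u$, in units of its noise power, with probability $\max\{e^{-u},1/2\}$ for $0\le u\le10$, and never tolerates $u\ge 11$. A *steady* interferer always contributes $0.01$. A *bursty* interferer contributes $100$ with probability $1-e^{-0.01}$ and nothing otherwise.

Any $m$ interferers, at most 69 of them steady, give success probability exactly $e^{-0.01m}$. Small experiments therefore cannot tell the two kinds apart. However, 500 steady interferers leave success probability $1/2$, while 500 bursty ones leave less than $0.01$.

Now let every active transmitter halve its power. This is equivalent to adding one unit of deterministic interference. A single steady interferer then has no effect, while a single bursty one still does. A common power back-off thus turns thermal noise into a calibrated interferer. We show that this interferer can stand in for all the others.

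### B. Related Work and Challenges

Optimistic algorithms for concave objectives achieve regret $\tilde O(\sqrt{KT})$ [2], and later work on fair coexistence also improves on FP-ETC [3]. These bounds are still exponential in $N$. Polynomial bounds are known for max-min allocation with additive utilities [4], and for nonlinear rewards of independent variables when each selected variable is observed [5]. Here rewards are not additive, and no gain is ever observed. For adversarial rewards with aggregate feedback, nonlinearity can make subsets as hard to learn as unrelated arms [6].

Predicting interference from few experiments is an old goal in networking [7]–[9]. The models of [8], [9] are seeded with signal-strength measurements and validated empirically. Under independent Rayleigh fading without SIC, success probabilities have a product form [10], so pairs determine them. The example shows how badly this can fail under other laws.

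The main challenge is that the fading laws cannot be recovered stably. Extracting an interferer's law from ACKs is a deconvolution with an unknown kernel. Under SIC, an ACK also does not say which interferers were cancelled. Our argument compares success probabilities directly and avoids this inverse problem.

We use several known ideas. Without SIC, our comparison is a Lindeberg-type replacement argument. Estimating a monotone curve from $\tilde O(\delta^{-3})$ threshold queries is known [11], [12]. Our lower bounds build on hidden bumps [13], costly informative actions at short horizons [14], and hidden sets in oracle lower bounds [15].

### C. Contributions

(1) We prove that, under back-off, CTSes of at most $2s+2$ links stably determine all others, for arbitrary independent gains (Lemma 1). The resulting algorithm has regret $\tilde O(N^{2s+5/4}T^{3/4})$ against the best full-power schedule (Theorem 1). To our knowledge, this is the first regret bound polynomial in $N$ for this problem that assumes no fading model.

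(2) We prove an $\Omega(T^{3/4})$ lower bound for $T\le2^{N/4}$ (Theorem 2). Hence $3/4$ is the best exponent of $T$ in any bound polynomial in $N$.

(3) We prove that back-off is necessary. Without it, the group splitting suggested in [1] is optimal up to a logarithmic factor in the exponent (Theorem 3).

(4) We prove that neither independence nor the factor $N^{\Theta(s)}$ can be removed (Theorem 4).

## II. System Model and Problem Formulation

Let $\mathcal N$ be a set of $N\ge2$ links. Let $G_{jl}\ge0$ be the power that receiver $l$ gets from transmitter $j$ at nominal transmit power, divided by the constant noise power of that receiver. The matrix $G$ is i.i.d. over rounds and is not observed.

**Definition 1** (Action). *An action is a nonempty CTS $S\subseteq\mathcal N$ and a back-off $c\ge0$. Every link in $S$ transmits at $1/(1+c)$ times its nominal power. A fixed-power algorithm always uses $c=0$.*

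Receiver $l$ has thresholds $\beta_{jl}\in[1,\infty]$. The value $\infty$ models a signal that it cannot decode, such as one from another technology. If $U\subseteq S$ is the set of signals not yet cancelled, then $j\in U$ can be decoded when

$$G_{jl}\ge\beta_{jl}\Big(1+c+\sum_{i\in U\setminus\{j\}}G_{il}\Big).\tag{1}$$

Link $l\in S$ earns reward $r_t(l)=1$ if its receiver can decode and cancel at most $s$ interferers one after another and then decode $l$. All other rewards are $0$. The case $s=0$ is the capture receiver. The learner observes only the rewards.

**Definition 2** (Network class). *For $B\ge1$, the class $\mathcal F(N,s,B)$ contains all networks such that, for every $l$:*

- *$G_{1l},\dots,G_{Nl}$ are independent;*
- *$G_{ll}$ has mean at most $B$ and a density bounded by $B$, and $\beta_{ll}\le B$.*

The learner knows $N,s,B$, and the horizon $T\ge2$. It knows neither the laws nor the thresholds.

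*Remark 1:* The cross gains have completely arbitrary laws, and gains at different receivers may be dependent. The upper bound depends on $B$ only through $\log B$. A bounded dynamic range limits the SIC depth automatically. If all thresholds are at least $\beta$, cancelling $r$ interferers requires a gain of at least $\beta(1+\beta)^r$. With the 10 dB threshold of [1] and gains below 50 dB, $s=3$ already describes unlimited SIC.

Let $g(S,l)$ be the mean reward of link $l$ under action $(S,0)$. As in [1], the benchmark is the best distribution $\mathbf p$ over all CTSes:

$$f^*=\max_{\mathbf p}\min_{l\in\mathcal N}\sum_S p_S\,g(S,l).\tag{2}$$

We define the regret as

$$R_T=Tf^*-\mathbb E\Big[\min_{l\in\mathcal N}\sum_{t=1}^Tr_t(l)\Big].\tag{3}$$

*Remark 2:* In [1], $Tf^*$ is replaced by the expected minimum reward of i.i.d. play from an optimal $\mathbf p$. By Hoeffding's maximal inequality, that quantity lies between $Tf^*-\sqrt{(T/2)\ln N}$ and $Tf^*$. Our upper bound therefore holds for their regret, and our lower bounds hold after subtracting this square-root term.

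## III. Back-Off Explore-Then-Commit Algorithm

For $I\subseteq\mathcal N\setminus\{l\}$, the *back-off curve* $F_{l,I}(c)$ is the success probability of $l$ under action $(I\cup\{l\},c)$. We call the curve *small* if $|I|\le2s+1$. There are at most $N^{2s+2}$ small curves. We write $\|\cdot\|$ for the supremum norm on $[0,\infty)$.

The Back-Off Explore-Then-Commit (BO-ETC) algorithm estimates the small curves, fits any network to them, and plays the fair schedule of that network. Its parameters are

$$L=\ln(NBT),\qquad \delta=(NL^2/T)^{1/4},\qquad m=\lceil\delta^{-2}\ln(2T)\rceil,$$

$$D=\lceil\log_2(2NB^3/\delta^2)\rceil,\qquad Q=2+\lceil D/\delta\rceil.$$

If $\delta\ge1$ or $N^{2s+2}Qm>T$, it may play arbitrarily.

**Algorithm 1** Estimation of a curve $F_{l,I}$

1. To *measure* a point $c$, play $(I\cup\{l\},c)$ for $m$ rounds. Let $\tilde F(c)$ be the average reward of $l$.
2. Measure $0$ and $B/\delta$.
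3. While fewer than $Q$ points are measured and two consecutive measured points $a<b$ satisfy $\tilde F(a)-\tilde F(b)>3\delta$, measure $(a+b)/2$.
4. For $c<B/\delta$, let $\hat F_{l,I}(c)$ be the value of $\tilde F$ at the largest measured point not exceeding $c$. For $c\ge B/\delta$, let $\hat F_{l,I}(c)=0$.

**Algorithm 2** BO-ETC

1. Run Alg. 1 for every small curve.
2. Choose a network in $\mathcal F(N,s,B)$ whose small curves are all within $6\delta$ of the estimates. If none exists, choose any network.
3. Solve (2) for the chosen network to obtain $\hat{\mathbf p}$.
4. In each remaining round, draw $S\sim\hat{\mathbf p}$ and play $(S,0)$.

*Remark 3:* Our results count transmissions, and we do not claim that Steps 2 and 3 run in polynomial time. Even with known gains, (2) contains fractional graph coloring.

### A. Stability and Concentration Bounds

The fitted fading laws may be far from the true ones. The first lemma shows that this does not matter.

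**Lemma 1** (Small sets determine all sets). *Let $F$ and $F'$ be the curves of two networks with SIC depth $s$ and independent gains at receiver $l$. If $\|F_{l,I}-F'_{l,I}\|\le\eta$ whenever $|I|\le2s+1$, then for every $I$,*

$$\|F_{l,I}-F'_{l,I}\|\le e^2N^{2s+1}\eta.$$

Proof outline: An uncancelled interferer acts on a curve as a random shift, and these shifts are commuting contractions. Since at most $s$ interferers are cancelled, the curves of a network satisfy difference identities of order $s+1$. The difference of two networks then satisfies identities of order $2s+2$, which reduce any set to its small subsets. The proof is in Section VII-A.

**Lemma 2** (Concentration for one curve). *Each measurement in Alg. 1 has error above $\delta$ with probability at most $T^{-2}$. If no measurement does, then $\|\hat F_{l,I}-F_{l,I}\|\le6\delta$.*

Proof outline: Monotonicity limits the number of bisections at each depth, and the density bound limits the depth. The proof is in Section VII-B.

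### B. Upper Bound on Regret

**Theorem 1.** *There is an absolute constant $C$ such that, on every network in $\mathcal F(N,s,B)$, BO-ETC satisfies*

$$R_T\le C\,N^{2s+5/4}\,T^{3/4}\sqrt{\ln(NBT)}.$$

Proof outline: Exploration takes $O(N^{2s+2}L^2/\delta^3)$ rounds. By Lemmas 1 and 2, every $g(S,l)$ is then known to within $O(N^{2s+1}\delta)$. The proof is in Section VII-C.

## IV. Lower Bounds

All results in this section hold for arbitrary adaptive, randomized algorithms.

### A. The Exponent of the Horizon

One might expect optimism to improve Theorem 1 to $\sqrt T$, as it does for FP-ETC. This is impossible until $T$ is exponential in $N$.

**Theorem 2.** *There are absolute constants $c_0>0$ and $T_0$ such that, for all $s\ge0$ and $T_0\le T\le2^{N/4}$, every algorithm has $R_T\ge c_0T^{3/4}$ on some network in $\mathcal F(N,s,2)$.*

Proof outline: We hide a bump of height about $1/M$ at one of $M$ positions on an exponential curve. Any link with a slightly fluctuating gain erases the bump, and the identities of these links are hidden. The learner can search only by starving many links, and the search takes about $M^3$ rounds. Taking $M\asymp T^{1/4}$ gives the bound. The proof is in Section VII-D.

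### B. Fixed Power

**Theorem 3.** *Let $k=\lceil e^2(1+5\ln N)\rceil$, let $2\le n\le N$ be an integer, and let $T\le e^n/(kN)$. For every $s\ge0$ and every fixed-power algorithm, some network in $\mathcal F(N,s,2N^4)$ has*

$$f^*\ge\frac1{16k}\qquad\text{and}\qquad\frac1T\,\mathbb E\Big[\min_l\sum_{t=1}^Tr_t(l)\Big]\le\frac{n+1}N.$$

Proof outline: Links receive hidden colors. A receiver sees its own color as steady and the others as bursty, as in Section I-A. Large CTSes would still leak the colors, so we add a small correction to the direct gain that cancels this leak exactly. The proof is in Section VII-F.

Thus, in polynomially many rounds, a fixed-power learner can be held to throughput $O(\log N/N)$ although $\Omega(1/\log N)$ is available. The networks in the proof use no cancellation, so BO-ETC with $s=0$ approaches their optimum in polynomially many rounds.

More generally, let $1\le\alpha=o(N/\log^2N)$ and take $n=\lfloor N/(32k\alpha)\rfloor$. Then guaranteeing $f^*/\alpha$ at fixed power requires $\exp(\Omega(N/(\alpha\log N)))$ rounds.

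This is nearly tight. For integer $\alpha$, split the links evenly into $\alpha$ groups and restrict an optimal schedule to a random group. Removing interferers never hurts, so this attains $f^*/\alpha$ with at most $\alpha2^{\lceil N/\alpha\rceil}$ CTSes. Exploring these CTSes exhaustively yields $f^*/(2\alpha)$ in $2^{N/\alpha}\operatorname{poly}(N/f^*)$ rounds.

### C. Cancellation Depth and Independence

**Theorem 4.** *The following hold for every algorithm, even with back-off.*

*(a) Let $s,q\ge2$, $N=(s+1)q$, and $T\le q^s/(2N)$. Then $R_T\ge T/(2N)$ on some network in $\mathcal F(N,s,2)$.*

*(b) Let $N\equiv1\pmod 8$ be sufficiently large and $T\le2^{N/5}$. If independence is dropped from the definition of $\mathcal F(N,0,N)$, then $R_T\ge T/(8N^2)$ on some network.*

By (a), for fixed $s$, the coefficient of $T^{3/4}$ in Theorem 1 must be $\tilde\Omega(N^{(s-5)/4})$.

Proof outline: Part (a) hides teams of $s+1$ links that can all cancel each other. Part (b) hides a parity constraint among the gains. The proof is in Section VII-G.

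## V. Other Applications

### A. Other Fairness Metrics

Exploration in BO-ETC does not depend on the objective, and it estimates every $g(S,l)$. The minimum in (2) and (3) can therefore be replaced by any function of the average throughput vector that is 1-Lipschitz in the maximum norm. The proof of Theorem 1 applies with two-sided deviations. Examples include weighted average throughput and the average throughput of the worst $j$ links.

### B. Joint Selection of Rates, Beams, and Power Levels

Suppose each link has $k$ modes that affect its gains and thresholds, so that there are $(k+1)^N-1$ arms. Treat each link–mode pair as a virtual link, and allow only sets with at most one mode per link. The proof of Lemma 1 compares a set only with its own subsets, so it needs only allowed sets. Theorem 1 then holds with $kN$ in place of $N$.

## VI. Conclusions and Future Work

Without a fading model, exponential exploration is unavoidable at fixed power. A common back-off removes it. For fixed SIC depth and $T\le2^{N/4}$, the minimax regret is then $T^{3/4}$ up to factors polynomial in $N$ and logarithmic in $B$ and $T$.

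The exact exponent of $N$ remains open. It would also be useful to allow random background interference and limited correlation between gains.

## VII. Appendix

### A. Proof of Lemma 1

Fix $l$ and omit it from the notation for curves. On bounded Borel functions on $[0,\infty)$, define

$$(A_jh)(c)=\mathbb E\,h(c+G_{jl}).$$

Define $A'_j$ in the same way for the second network. All these operators have norm at most $1$, and they commute by Fubini's theorem. Write $A_I=\prod_{j\in I}A_j$.

For $|J|\le s$, let $\Phi_J(c)$ be the probability that, under action $(J\cup\{l\},c)$, the receiver decodes all of $J$ and then $l$. Since thresholds are at least $1$, only the strictly strongest remaining signal can satisfy (1). The events "exactly $J$ is cancelled and then $l$ is decoded" are therefore disjoint for different $J$.

When the interferers are $I\supseteq J$, those in $I\setminus J$ enter every inequality of this event only through $c+\sum_{j\in I\setminus J}G_{jl}$. By independence,

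$$F_I=\sum_{J\subseteq I,\ |J|\le s}A_{I\setminus J}\Phi_J.\tag{4}$$

Consider multilinear polynomials $P=\sum_IP_Ix^I$, where $x^I=\prod_{j\in I}x_j$, with coefficients in the commutative algebra generated by all $A_j$ and $A_j'$. Define

$$\mathcal L(P)=\sum_IP_IF_I,\qquad\mathcal L'(P)=\sum_IP_IF'_I.$$

Checking (4) on monomials gives

$$\mathcal L(P)=\sum_{|J|\le s}(\partial_JP)(A)\,\Phi_J,$$

where $\partial_J$ differentiates once in each variable of $J$ and the result is evaluated at $x_j=A_j$.

Suppose $P$ is a product of factors in distinct variables, and $s+1$ of them have the form $x_j-A_j$. Every $J$ in the sum misses one of these variables, so $\mathcal L(P)=0$. In the same way, $s+1$ factors of the form $x_j-A'_j$ imply $\mathcal L'(P)=0$.

Now expand $x^I$ by processing its variables in a fixed order. Call $x_j-A_j$ and $x_j-A'_j$ *difference factors*. In each current term, treat the next variable as follows.

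- If the term has at most $s$ difference factors, substitute $x_j=A_j+(x_j-A_j)$.
- If it has between $s+1$ and $2s+1$, substitute $x_j=A'_j+(x_j-A'_j)$.
- If it has $2s+2$, expand it no further.

A term with $2s+2$ difference factors has $s+1$ of each kind, so both $\mathcal L$ and $\mathcal L'$ annihilate it.

Every other final term is determined by the positions of its $i\le2s+1$ difference factors. It is a sum of $2^i$ monomials of degree at most $i$, each with a coefficient of norm at most $1$. By hypothesis, $\mathcal L-\mathcal L'$ maps it to a function of norm at most $2^i\eta$. Hence

$$\|F_I-F'_I\|=\|(\mathcal L-\mathcal L')(x^I)\|\le\eta\sum_{i=0}^{2s+1}\binom Ni2^i\le e^2N^{2s+1}\eta.\qquad\square$$

### B. Proof of Lemma 2

Each measurement uses fresh rounds. Given the past, Hoeffding's inequality bounds its failure probability by $2e^{-2m\delta^2}\le T^{-2}$.

We next show that $F=F_{l,I}$ is nonincreasing and $2NB^2$-Lipschitz. Condition on the cross gains. For each $r\le\min\{s,|I|\}$, the only possible sequence of $r$ cancellations consists of the $r$ strongest interferers in decreasing order. By (1), it leads to success exactly when

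$$\beta_{ll}(c+u)\le G_{ll}\le v-c,$$

where $u$ and $v$ do not depend on $c$ or $G_{ll}$, and $v=\infty$ if $r=0$. The probability of this event is nonincreasing and $B(\beta_{ll}+1)$-Lipschitz in $c$. Summing over at most $N$ disjoint events proves the claim.

Also, $F(c)\le\Pr(G_{ll}\ge1+c)\le\delta$ for $c\ge B/\delta$, by Markov's inequality.

Suppose all measurements are accurate. Then $F$ drops by more than $\delta$ on every bisected interval, so fewer than $1/\delta$ intervals are bisected at each depth. An interval at depth $D$ has length at most $\delta/(2NB^2)$, so it is never bisected. The limit $Q$ is therefore not reached.

At termination, $F$ drops by at most $5\delta$ between consecutive measured points. Adding the measurement error gives the bound $6\delta$. $\square$

### C. Proof of Theorem 1

If $\delta\ge1$, the claimed bound is at least $T$. Otherwise, exploration takes at most

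$$\tau=N^{2s+2}Qm=O(N^{2s+2}L^2/\delta^3)=O(N^{2s+5/4}T^{3/4}L^{1/2})$$

rounds. If $\tau>T$, the claim again follows from $R_T\le T$.

Assume $\tau\le T$. With probability at least $1-1/T$, all measurements are accurate. By Lemma 2, the true network is then a valid choice in Step 2 of Alg. 2. The small curves of the chosen network are thus within $12\delta$ of the true ones. By Lemma 1, all its mean rewards are within $\Delta=12e^2N^{2s+1}\delta$ of the true ones.

It follows that $\hat{\mathbf p}$ gives every link a true mean reward of at least $f^*-2\Delta$. Given the exploration phase, the remaining reward vectors are i.i.d. Hoeffding's maximal inequality gives

$$R_T\le\tau+2\Delta T+\sqrt{(T/2)\ln N}+1.$$

Each term is $O(N^{2s+5/4}T^{3/4}L^{1/2})$. $\square$

### D. Proof of Theorem 2

Here and in the proofs of Theorems 3 and 4(b), we set $\beta_{ll}=1$ and $\beta_{jl}=\infty$ for $j\ne l$. With the *margin* $Y_l=G_{ll}-1$, link $l\in S$ succeeds exactly when

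$$Y_l\ge c+\sum_{j\in S\setminus\{l\}}G_{jl}.$$

In all constructions, unspecified cross gains are $0$, and all gains are independent unless stated otherwise.

For $0<v\le1/2$, a *$v$-pair* consists of two links with margins uniform on $[2v-1,2v]$ and cross gain $1$ at each other's receiver. Its expected total reward per round is at most $2v$. Equality holds when exactly one member transmits and $c=0$. The pair is *silent* if neither member transmits.

**Construction.** Let $C_0$ be a large absolute constant, and let $T$ be large in terms of $C_0$. Choose $M=2^d$ with $C_0T^{1/4}\le M<2C_0T^{1/4}$. Put $n=6d$ and $\epsilon=1/(100M)$.

The network has a link $0$ and $d+n$ $v$-pairs, with $v$ fixed below. This uses $1+14d\le4\log_2T\le N$ links. Any remaining links have margins uniform on $[0,1]$ and no interference. The gains at receiver $0$ are as follows.

- *Address pair $i$, for $1\le i\le d$.* Its steady member has gain $a_i=2^{i-1}/M$. Its bursty member has gain $3$ with probability $p_i=(1-e^{-a_i})/(1-e^{-3})$, and gain $0$ otherwise.
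- *Key pair $i$, for $d<i\le d+n$.* Its jittered member has a gain $X$ with the symmetric triangular density on $[0,1/n]$. Its steady member has gain $a_i=a:=-\ln\mathbb Ee^{-X}\le1/n$. A hidden vector $h\in\{0,1\}^n$ says which member of each key pair is steady.

Both members of pair $i$ satisfy $\mathbb Ee^{-G_{j0}}=e^{-a_i}$. Set

$$\sigma=\sum_ia_i\in[1/2,2],\qquad\theta=\tfrac12e^{-\sigma},\qquad v=\theta+\epsilon/25\in[1/15,1/2].$$

Let $b(u)=(1-|u|)_+-(1-|u-1|)_+$. This function is 2-Lipschitz, vanishes outside $(-1,2)$, and satisfies $|b|\le1=b(0)$. For a hidden $z\in\{0,\dots,M-1\}$, let $b_z(u)=b(M(u-na)-z)$, which vanishes for $u\ge3$. Define

$$\Pr(Y_0\ge u)=\tfrac12e^{-u}+\epsilon b_z(u),\qquad u\ge0,\tag{5}$$

and spread the remaining mass uniformly on $[-1,0)$. Since $2M\epsilon<\frac12e^{-3}$, this is a valid law with density at most $1$. The network lies in $\mathcal F(N,s,2)$.

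If $0\in S$, link $0$ has mean reward $q+\epsilon\xi$, where

$$q=\tfrac12\exp\Big(-c-\sum_ia_i\,|S\cap\text{pair }i|\Big),\qquad\xi=\mathbb E\,b_z\Big(c+\sum_{j\in S\setminus\{0\}}G_{j0}\Big).$$

Put $q=\xi=0$ if $0\notin S$. The value $q$ does not depend on $(z,h)$. We need three facts about $\xi$.

(i) If $S$ contains a jittered link, then $|\xi|\le\kappa:=4n^2/M^2$. To see this, condition on the other gains. The function $b_z$ is a difference of two tents of area $1/M$ at distance $1/M$, and the density of $X$ is $4n^2$-Lipschitz.

(ii) For fixed $h$ and a fixed action, $\frac1M\sum_z\xi^2\le3/M$. This follows from Jensen's inequality and $\sum_zb_z(u)^2\le3$.

(iii) If $\xi\ne0$, then $c<3$, so $\frac12e^{-7}\le q\le\frac12$. Hence, for an absolute constant $C_1$,

$$\mathrm{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q+\epsilon\xi)\big)\le C_1\epsilon^2\xi^2.$$

**The optimum.** Let $S^*$ contain link $0$, all other unpaired links, and all steady key links. From address pair $i$, include the steady member if the binary digit of $z$ with value $2^{i-1}$ is $1$, and the bursty member otherwise.

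With no burst, the interference is $na+z/M$, where $b_z=1$. With a burst, $b_z=0$. Since $p_i\le1/2$, action $(S^*,0)$ has

$$\xi\ge\prod_i(1-p_i)\ge\exp\Big(-\frac2{1-e^{-3}}\Big)\ge\frac1{10}.$$

Replacing every paired link of $S^*$ by its partner gives a set with $\xi\ge-\kappa$. Mixing the two sets equally gives each paired link throughput $v$, and gives link $0$ at least $\theta+\epsilon(1/10-\kappa)/2\ge v$. Thus $f^*\ge v$.

**Consequences of low regret.** Suppose an algorithm has regret at most $R=\epsilon T/800$ for every $(z,h)$. Then every link has expected total reward at least $vT-R$. Each pair is therefore silent in at most $R/v\le15R$ rounds in expectation.

Since $q\le\theta+\frac12\sum_{i\text{ silent}}a_i$, we get $\mathbb E\sum_tq_t\le\theta T+15R$. The reward of link $0$ now forces

$$\epsilon\,\mathbb E\sum_t\xi_t\ge\epsilon T/25-16R=\epsilon T/50.$$

Call a round *sparse* if more than half of the key pairs are silent. The expected number of sparse rounds is at most $30R$. Modify the algorithm so that it plays $(\mathcal N,0)$ from the moment it would exceed $6000R$ sparse rounds. By Markov's inequality, this changes the run with probability at most $1/200$.

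The modified algorithm thus has $\mathbb E\sum_t|\xi_t|\ge T/100$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{z,h}\sum_t\xi_t^2\ge10^{-4}T\quad\text{for every }(z,h).\tag{6}$$

**Information bound.** Let $\mathbb P_0$ be the law of the modified algorithm's actions and rewards when $\epsilon b_z$ is deleted from (5). This law does not depend on $(z,h)$.

Draw $(z,h)$ uniformly. A fixed action that is not sparse avoids all jittered links with probability at most $2^{-n/2}=M^{-3}$. Using (ii) for sparse rounds and (i) for the others,

$$\operatorname*{avg}_{z,h}\ \mathbb E_0\sum_t\xi_t^2\le6000R\cdot\frac3M+T(M^{-3}+\kappa^2)\le\frac T{M^2}.\tag{7}$$

By the chain rule for relative entropy and (iii), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{z,h})$ is at most $C_1\epsilon^2T/M^2\le C_1/C_0^4$. Apply Pinsker's inequality to the statistic $T^{-1}\sum_t\xi_t^2\in[0,1]$ and average over $(z,h)$. With (6), (7), and Jensen's inequality, this gives

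$$10^{-4}\le M^{-2}+\sqrt{C_1/C_0^4},$$

which is false for large $C_0$. Some network therefore has regret above $\epsilon T/800=\Omega(T^{3/4})$. $\square$

### E. Lemma 3 and Its Proof

The remaining proofs use a standard coupling. A *reference environment* assigns a law of the reward vector to each action.

**Lemma 3.** *Draw a network at random. Suppose that, for every fixed action, the expected total variation distance between its reward law and the reference law is at most $\pi$. Then, for any algorithm, $\mathbb E\min_l\sum_tr_t(l)$ in the random network exceeds its value in the reference environment by at most $T^2\pi$.*

*Proof.* Run the algorithm in both environments with the same internal randomness, and couple the rewards maximally while the histories agree. The reference run has the same law for every network. The first disagreement therefore occurs in any given round with probability at most $\pi$. The runs differ with probability at most $T\pi$, and the objective lies in $[0,T]$. $\square$

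### F. Proof of Theorem 3

**Construction.** Give the links independent uniform colors in $\{1,\dots,k\}$. Let $p=1/n$ and $p'=(pN^2+1-N)/N^3$, so that $0<p'\le p/N$. At receiver $l$:

- an interferer with the color of $l$ has gain $N+N^3\,\mathrm{Ber}(p')$;
- any other interferer has gain $1+N^2\,\mathrm{Ber}(p)$.

Both gains have mean $\mu=1+pN^2$.

Suppose $x$ interferers of the first kind and $y$ of the second are active. Their total gain $Z$ is an integer below $N^4$, and $Z\equiv Nx+y\pmod{N^2}$. Moreover, $Z<N^2$ exactly when all the Bernoulli variables vanish.

For an integer $u\ge0$, define $x(u),y(u)\in\{0,\dots,N-1\}$ by $u\equiv Nx(u)+y(u)\pmod{N^2}$. Then $x(Z)=x$ and $y(Z)=y$ always. With $\rho=(1-p)/(1-p')<1$, define

$$H_1(u)=\mathbf 1\{u<N^2\}\,\rho^{\min\{x(u),n\}}.$$

This function is nonincreasing, and

$$\mathbb EH_1(Z)=g_1(x,y):=(1-p)^{y+\min\{x,n\}}(1-p')^{(x-n)_+}.$$

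For $x\le n$ this equals $(1-p)^{x+y}$. To correct the difference for large $y$, set

$$w(x,y)=\big(g_1(x,y)-(1-p)^{x+y}\big)\,\mathbf 1\{y\ge5n\ln N\},$$

$$H_2(u)=\mathbf 1\{u<N^4\}\,\big(N^{-5}(N^4-u)-w(x(u),y(u))\big).$$

We have $0\le w\le N^{-5}$, because $(1-p)^{x+y}\le g_1\le e^{-y/n}$. Hence $H_2$ is nonincreasing on the integers, with values in $[0,1/N]$.

Give each margin a uniform fractional part and an integer part, at least $-1$, such that $\Pr(Y_l\ge u)=\frac12(H_1(u)+H_2(u))$ for integers $u\ge0$. The network lies in $\mathcal F(N,s,2N^4)$. At $c=0$, the success probability is

$$\tfrac12\big(g_1(x,y)-w(x,y)+N^{-5}(N^4-\mu(x+y))\big).$$

If $x\le n$ or $y\ge5n\ln N$, this equals $g_0(x+y)$, where

$$g_0(j)=\tfrac12\big((1-p)^j+N^{-5}(N^4-\mu j)\big).$$

**The optimum.** When one color class transmits alone, each of its members succeeds with probability at least

$$\tfrac12g_1(x,0)\ge\tfrac12(1-p)^n(1-p')^N\ge\tfrac1{16}.$$

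Sharing time among the colors gives $f^*\ge1/(16k)$.

**The learner.** In the reference environment, active links succeed independently with probability $g_0(|S|-1)$. Since $(j+1)(1-p)^j\le\sum_{i\ge0}(1-p)^i=n$, the expected total reward per round is at most $(n+1)/2\le n$. The expected minimum reward there is thus at most $nT/N$.

For a fixed $S$, the true and reference laws differ only if some active link has $x>n$ and $y<5n\ln N$. Its color then appears in $S$ at least

$$r=\max\{n,\lceil|S|-5n\ln N\rceil\}$$

times. Since $|S|\le r(1+5\ln N)$, this has probability at most

$$k\binom{|S|}rk^{-r}\le k\Big(\frac{e|S|}{rk}\Big)^r\le ke^{-n}.$$

By Lemma 3, the expected minimum reward, averaged over colorings, is at most $nT/N+T^2ke^{-n}\le(n+1)T/N$. Some coloring therefore satisfies this bound. $\square$

### G. Proof of Theorem 4

**Part (a).** Let all thresholds be $1$, and let each $G_{ll}$ be uniform on $(1,2)$. Split the links into $s+1$ fixed layers of size $q$. Partition them uniformly at random into $q$ teams, each with one link per layer.

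At receiver $l$, the other links of its own layer have gain $3/2$. Number the remaining layers $1,\dots,s$. Let $\gamma_i=10^is$ for $i<s$, and let $\gamma_s=3+\sum_{i<s}\gamma_i$. The teammate of $l$ in layer $i$ has gain $\gamma_i$. The other links of layer $i$ have gain $\gamma_i+2$ if $i<s$, and gain $\gamma_s-2$ if $i=s$.

Every cross gain exceeds $1$, so link $l$ succeeds exactly when it cancels all interferers and $G_{ll}\ge1+c$. We may thus assume $2<1+c+G_{ll}<4$. There are three cases.

1. *Some layer has two active links.* An interferer from the layer of $l$ cannot be decoded. Two interferers from another layer differ by at most $2$, so neither can be decoded before the other. Every link fails.
2. *No layer has two active links, and some layer has none.* An active link in layer $s$ can be decoded, since the absent layer frees at least $10s$ and the perturbations total at most $2s$. The lower layers follow in decreasing order, since $\gamma_i\ge4+\sum_{i'<i}(\gamma_{i'}+2)$ for $i<s$. Link $l$ succeeds exactly when $G_{ll}\ge1+c$.
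3. *Every layer has exactly one active link.* Only the link in layer $s$ can be decoded first. If $S$ is a team, this requires $c+G_{ll}\le2$, and the lower layers then follow. Otherwise it requires $c+G_{ll}\le0$, which is impossible.

At $c=0$, all members of a team succeed, so $f^*\ge1/q=(s+1)/N$. Take the reference environment described by these cases, with failure throughout Case 3. Its total reward per round is at most $s$. A fixed set is a team with probability at most $q^{-s}$. Lemma 3 gives average regret at least $T/N-T^2q^{-s}\ge T/(2N)$.

**Part (b).** Write $N=2n+1$, so that $n/2$ is even. Take a link $0$ and $n$ $v$-pairs, where

$$\theta=\tfrac12\Pr\big(\mathrm{Bin}(n,\tfrac12)\le n/2\big),\qquad v=\theta+\frac1{8n}\in[1/4,1/2].$$

Let $Y_0$ be uniform on $[-1,0)\cup[n/2,n/2+1)$. Choose a set $H$ with one uniformly random member from each pair. The cross gains at receiver $0$ are independent fair bits, conditioned on the bits in $H$ having even sum. The reference environment omits this conditioning.

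If $H\not\subseteq S$, the two laws of the interference agree. If $S$ contains $H$ and $j$ further paired links, their generating functions differ by

$$\Big(\frac{1-\zeta}2\Big)^n\Big(\frac{1+\zeta}2\Big)^j.\tag{8}$$

For $j=0$ and $c=0$, this raises the success probability of link $0$ from $\theta$ by

$$2^{-n-1}\sum_{i\le n/2}(-1)^i\binom ni=2^{-n-1}\binom{n-1}{n/2}\ge\frac1{4n}.$$

Mixing $H\cup\{0\}$ equally with the set of partners and link $0$ gives $f^*\ge v$.

Next fix $S$. If it has fewer than $3n/2$ paired links, it contains $H$ with probability at most $2^{-n/2}$. Otherwise, whenever $H\subseteq S$, we have $j\ge n/2$. Then (8) has modulus at most $2^{-n/2}$ on $|\zeta|=1$, and so does each of its at most $N$ coefficients. Lemma 3 therefore applies with $\pi=N2^{-n/2}$.

In the reference environment, every action satisfies

$$\mathbb E\Big[r_t(0)+\frac1{4v}\sum_{l\ne0}r_t(l)\Big]\le\theta+\frac n2.$$

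Indeed, link $0$ has mean reward at most $\theta$ if no pair is silent and at most $1/2$ in any case, while each silent pair costs $1/2$.

The weights sum to $W=1+n/(2v)\le N$, and $\theta+n/2=vW-1/(8n)$. The expected minimum reward in the reference environment is thus at most $vT-T/(8nN)$. By Lemma 3, the average regret is at least

$$\frac T{4N^2}-T^2N2^{-(N-1)/4}\ge\frac T{8N^2}$$

for large $N$ and $T\le2^{N/5}$. $\square$
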